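# The Rank of the Weighted Least-squares Approximation of an Improper Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

An improper correlation matrix with $p$ positive eigenvalues is approximated by a proper one by weighted least squares. The weights are positive, and the largest is at most $\gamma$ times the smallest. For equal weights the solution is known to have rank at most $p$. It is shown that this remains true for $\gamma\le 1+2/p$ and, when $p$ is even, for no larger $\gamma$. For every fixed $\gamma>1$ the rank can be exponentially large in $p$. Nevertheless, it is bounded independently of the number of variables: for $p\ge2$ its largest possible value lies between $(\gamma/300)^p$ and $p^4(1250\gamma)^p$. The latter bound also holds when a positive definite principal submatrix is held constant.

Key words: missing value correlation, indefinite correlation matrix, weighted least squares, rank, inertia, hyperbolic rotation.

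---

Correlations computed from incomplete data need not form a non-negative definite matrix. Knol and Ten Berge (1987) proposed to replace such a matrix $R$ by the nearest proper matrix $G^*$, computed in the form $AA'$. They observed that the rank of $G^*$ never seemed to exceed the number $p$ of positive eigenvalues of $R$, and therefore recommended giving $A$ just $p$ columns.

Missing value correlations rest on different numbers of cases, so it is natural to weight them differently (cf. Knol & Ten Berge, 1989). Algorithms for element-wise weights are available, both with the factorization $AA'$ (Pietersz & Groenen, 2004) and without it (Qi & Sun, 2011). The question of the present paper is whether $p$ still limits the rank of the solution when such weights are used.

We write $Y\ge0$ for non-negative definiteness and $Y>0$ for positive definiteness. Let $R$ be a symmetric $n\times n$ matrix with positive diagonal and with a leading submatrix $R_{11}>0$ of order $n_1$, where $0\le n_1<n$. Note that $n_1\le p$. Let $\tau$ be the set of off-diagonal positions outside $R_{11}$, and let $h_{ij}=h_{ji}>0$ be weights on $\tau$. Then $G^*$ denotes the unique minimizer of

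$$e(G)=\tfrac12\sum_{(i,j)\in\tau}h_{ij}(g_{ij}-r_{ij})^2 \tag{1}$$

among the symmetric matrices $G\ge0$ that agree with $R$ outside $\tau$. The *spread* of a set of positive numbers is the ratio of the largest to the smallest. Throughout, the weights have spread at most $\gamma$, where $\gamma>1$, and

$$\varepsilon=(\gamma-1)/(\gamma+1).$$

For instance, if every variable is observed in at least three quarters of the cases, the pairwise sample sizes have spread at most 2.

The closest earlier result is that of Higham (2002). He proved $\operatorname{rank}G^*\le p$ for unit-diagonal $R$, $n_1=0$, and weights of the product form $h_{ij}=v_iv_j$. The general rank bounds of semidefinite programming grow with $n$ and do not extend to strictly convex losses (see Boumal, 2015). We know of no earlier bound in terms of $p$ and $\gamma$. The following two theorems will be proved.

**Theorem 1.** For every $n$, and all $R$ and weights as above,

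$$\operatorname{rank}G^*\le p+n_1+2\varepsilon^2p^2\exp\{2(\gamma-1)p\} \tag{2a}$$

and

$$\operatorname{rank}G^*\le p^4(1250\gamma)^p. \tag{2b}$$

If $\varepsilon^2(p+1)<1$, then also

$$\operatorname{rank}G^*<n_1+\frac{p}{1-\varepsilon^2(p+1)}. \tag{2c}$$

In particular, $\operatorname{rank}G^*\le p+n_1$ whenever $\gamma\le1+2/p$.

**Theorem 2.** Let $p\ge2$, $\gamma>1$ and $n_1=0$. Each of the following inequalities holds for some weights of spread at most $\gamma$ and some indefinite unit-diagonal $R$, of suitable order, with $p$ positive eigenvalues and off-diagonal elements in $(-1,1)$:

$$\operatorname{rank}G^*\ge\tfrac1{16}\exp(\varepsilon^2p/2), \tag{3a}$$

$$\operatorname{rank}G^*\ge(\gamma/300)^p, \tag{3b}$$

and, provided that $p$ is even and $\gamma>1+2/p$,

$$\operatorname{rank}G^*\ge p+1. \tag{3c}$$

Thus, for each fixed $p\ge2$, the largest possible rank has exact order $\gamma^p$ as $\gamma$ increases.

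## A reduction to a matrix with zero diagonal

Scale the weights so that $k_{ij}=1/h_{ij}$ lies in $[1,\gamma]$ on $\tau$, and put $k_{ij}=0$ elsewhere. The element-wise product is written $\circ$, the Euclidean norm of a vector or matrix is written $\|\cdot\|$, and $J$ is a matrix of ones.

Replacing the elements of $R$ on $\tau$ by zeroes gives a positive definite feasible matrix, so the Slater condition holds. Hence the standard optimality conditions apply (Shapiro, 1985, Theorem 2.2): a symmetric matrix $G$ equals $G^*$ if and only if there is a symmetric $B$ with

$$G\ge0,\qquad B\ge0,\qquad GB=0,\qquad G-R=K\circ B. \tag{4}$$

For equal weights, that is, $k_{ij}=1$ on $\tau$, the observation of Knol and Ten Berge follows at once, essentially as in Higham (2002). The matrix $B-K\circ B$ is then block diagonal and non-negative definite. A non-zero $x$ in the column space of $G^*$ has $Bx=0$, and therefore $x'Rx\ge x'G^*x>0$. For general weights this argument breaks down.

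Let $S=\{i>n_1:b_{ii}>0\}$, and denote principal submatrices by subscripts. If $S$ is empty, then $G^*=R$ and Theorem 1 is trivial. Otherwise, let $C$ be $B_S$ standardized to unit diagonal, and define

$$M=-K_S\circ C. \tag{5}$$

The matrix $M$ has zero diagonal. It is congruent to $R_S-G^*_S\le R_S$, so it has at most $p$ positive eigenvalues.

**Lemma 1.** Let $\beta>0$, and let $\ell$ be the number of eigenvalues of $E=I-C-\beta M$ that exceed 1. Then $\operatorname{rank}G^*\le p+n_1+\ell$.

*Proof.* For $x$ in the column space of $G^*$, define $z$ by $z_i=b_{ii}^{1/2}x_i$ $(i\in S)$. Require that $x_i=0$ for $i\le n_1$, and that $z$ be orthogonal to the $\ell$ eigenvectors in question. This leaves a subspace of dimension at least $\operatorname{rank}G^*-n_1-\ell$.

On this subspace $Bx=0$ gives $Cz=0$, because the columns of $B$ with $b_{ii}=0$ vanish. Hence $\beta z'Mz=z'z-z'Ez\ge0$. By (4), $x'Rx=x'G^*x+z'Mz>0$ for $x\ne0$. The subspace therefore has dimension at most $p$. ∎

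Since $\ell\le\|E\|^2$, letting $\beta$ tend to zero yields

$$\operatorname{rank}G^*\le 2p+\|I-C\|^2. \tag{6}$$

From now on we take $\beta=\frac12(1+1/\gamma)$. The off-diagonal elements of $E$ are $(1/k_{ij}-\beta)m_{ij}$ and its diagonal is zero, so

$$\|E\|\le\varepsilon\|\beta M\|. \tag{7}$$

## A bound for nearly equal weights

Inequality (2c) is obtained by comparing a trace with a sum of squares, as in the bound of Welch (1974) for nearly orthogonal vectors.

Let $a\ge0$ be such that $a^2$ is the sum of squares of the negative eigenvalues of $E$. Because $\beta M\le I-E$, the positive eigenvalues of $\beta M$ form a vector of length at most $\sqrt p+a$. Their sum is at most $\sqrt p\,(\sqrt p+a)$. The negative eigenvalues have the same absolute sum, since $\operatorname{tr}M=0$. It follows that

$$\|\beta M\|^2\le(p+1)(\sqrt p+a)^2.$$

If $\ell\ge1$, then (7) and the Cauchy–Schwarz inequality give

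$$\ell+a^2<\|E\|^2\le\varepsilon^2(p+1)(\sqrt p+a)^2\le\varepsilon^2(p+1)(1+p/\ell)(\ell+a^2).$$

Hence $\ell<\varepsilon^2(p+1)(p+\ell)$, which is also true for $\ell=0$. Equivalently,

$$(p+\ell)\{1-\varepsilon^2(p+1)\}<p.$$

With Lemma 1 this proves (2c). If $\gamma\le1+2/p$, then $\varepsilon\le1/(p+1)$, and the right-hand side of (2c) is at most $n_1+p+1$. This proves the last sentence of Theorem 1.

## Bounds for arbitrary positive weights

When $\varepsilon^2(p+1)\ge1$, the preceding argument gives no bound on $M$. We shall obtain one from an auxiliary maximization problem. If $M=0$, then $E=0$ and Lemma 1 suffices. We may therefore assume that the largest eigenvalue $\lambda_0$ of $M$ is positive.

A *splitting* on a non-empty set $Q\subseteq S$ is a representation

$$M_Q=YY'-XX',$$

where $Y$ has $p$ columns and $X$ has $n$ columns. The eigen-decomposition of $M_Q$, padded with zero columns, provides one. Because $M$ has zero diagonal, the rows $y_i'$ and $x_i'$ have a common length $w_i$. For a unit vector $u\in\mathbb R^Q$ put $W=\sum_iw_i|u_i|$, and define

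$$\lambda(\alpha)=\sup\,(u'M_Qu-\alpha W^2), \tag{8}$$

where the supremum is over $Q$, the splitting, and $u$. We shall freely *reflect* variables, that is, change the sign of $u_i$, $y_i$, $x_i$, and of row and column $i$ of $M$ and $C$. This affects neither (5) nor (8).

**Lemma 2.** For $0<\alpha<1$ the supremum (8) is attained with all $u_i$ and $w_i$ $(i\in Q)$ non-zero, and

$$\lambda(\alpha)\ge\lambda_0\exp\{-p\alpha/(1-\alpha)\}. \tag{9}$$

*Proof.* As a finite supremum of non-increasing affine functions, $\lambda$ is convex, non-increasing and continuous on $[0,1)$, with $\lambda(0)=\lambda_0$. Fix $\alpha\in(0,1)$ with $\lambda=\lambda(\alpha)>0$.

Along a maximizing sequence $W$ is bounded. We may suppose that $Q$ is constant and that $u$ converges. The rows $y_i'$ and $x_i'$ with $i$ in the support of the limit are then bounded. Discarding the other rows and passing to a subsequence gives a maximizer with all $u_i\ne0$. If some $w_i$ were zero, row $i$ of $M_Q$ would vanish, and deleting $i$ and renormalizing $u$ would increase the value. So all $w_i$ are positive. After reflection, all $u_i$ are positive too. Let $D$ be diagonal with elements $u_i/w_i$.

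Firstly, vary $u$. It is a local, and hence global, maximizer of the Rayleigh quotient of $M_Q-\alpha ww'$. Therefore

$$M_Q\le\lambda I+\alpha ww'. \tag{10}$$

Secondly, vary the splitting. Replace a column $y$ of $Y$ and a column $x$ of $X$ by $y\cosh t+x\sinh t$ and $y\sinh t+x\cosh t$. This hyperbolic rotation preserves $YY'-XX'$. The derivative of $W$ at $t=0$ is $y'Dx$, and it must vanish. Therefore

$$X'DY=0. \tag{11}$$

Now rotate $Y$ orthogonally so that $Y'DY$ is diagonal. For the non-zero columns $y^{(l)}$ of $Y$, define

$$z_l=Dy^{(l)},\qquad s_l=z_l'y^{(l)},\qquad \pi_l=(w'z_l)^2/s_l.$$

Then $\sum\|z_l\|^2=\sum u_i^2=1$ and $\sum s_l=W$. Bessel's inequality in the metric $D$ gives $\sum\pi_l\le w'Dw=W$.

By (11), $z_l'M_Qz_l=s_l^2$. Hence (10) yields $s_l(s_l-\alpha\pi_l)\le\lambda\|z_l\|^2$, which implies $s_l-\alpha\pi_l\le\lambda^{1/2}\|z_l\|$. Summing over at most $p$ columns, we obtain

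$$(1-\alpha)W\le(p\lambda)^{1/2}.$$

For $t>0$ the same maximizer shows that $\lambda(\alpha+t)\ge\lambda(\alpha)-tW^2$. So the right derivative of $\log\lambda$ is at least $-p/(1-\alpha)^2$ wherever $\lambda$ is positive. Integration gives (9) on that interval. By continuity and (9), $\lambda$ cannot reach zero on $[0,1)$. ∎

The second variation is similar in spirit to the normalization of Forster (2002), in that a configuration is put in a convenient position by optimizing over linear transformations.

So far $C\ge0$ has not been used in this section. It provides upper bounds on $\lambda(\alpha)$. For any splitting, put $d_{ij}=w_iw_j-y_i'y_j$. Both $d_{ij}$ and $d_{ij}+m_{ij}=w_iw_j-x_i'x_j$ are non-negative, and both vanish for $i=j$. From $c_{ij}=-m_{ij}/k_{ij}$ it follows that

$$c_{ij}\le d_{ij}-(d_{ij}+m_{ij})/\gamma\le d_{ij}\qquad(i\ne j). \tag{12}$$

**Lemma 3.** $\lambda_0\le\exp\{(\gamma-1)p\}$.

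*Proof.* Take $\alpha=1-1/\gamma$ and a maximizer of (8), reflected so that all $u_i>0$. By (12), and because $\|Y'u\|^2\ge u'M_Qu$,

$$0\le u'C_Qu\le1+\alpha(W^2-\|Y'u\|^2)-(1-\alpha)u'M_Qu\le1+\alpha W^2-u'M_Qu.$$

Thus $\lambda(\alpha)\le1$. Since $\alpha/(1-\alpha)=\gamma-1$, the result follows from (9). ∎

Let $T$ be the sum of the positive eigenvalues of $M$. Then $T\le p\lambda_0$, and $\|M\|^2\le2T^2$ because $\operatorname{tr}M=0$. By (7), $\ell\le2\varepsilon^2p^2\lambda_0^2$. Lemmas 1 and 3 now prove (2a).

For large $\gamma$ it is better to stop at $\alpha=\frac12$ and use a covering of the sphere. Put

$$N=2p(13\sqrt\gamma)^{p-1}.$$

**Lemma 4.** For every splitting on $Q$ and every $v\in\mathbb R^Q$,

$$(v'C_Qv)^{1/2}\le N^{1/2}\|v\|+(16\gamma)^{-1/2}\sum_iw_i|v_i|. \tag{13}$$

*Proof.* Let $r=(32\gamma)^{-1/2}$. Choose a maximal set of unit vectors in $\mathbb R^p$ at mutual distances at least $r$. The open balls of radius $r/2$ around them are disjoint and lie between the spheres of radii $1\pm r/2$. Comparing volumes shows that there are at most $2p(1+2/r)^{p-1}\le N$ of them. So the unit sphere can be partitioned into at most $N$ cells of diameter at most $2r$.

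Reflect so that all $v_i\ge0$. Group the indices by the cell containing $y_i/w_i$, placing those with $w_i=0$ anywhere. Within a group, $d_{ij}\le2r^2w_iw_j=w_iw_j/(16\gamma)$. By (12), the part $\tilde v$ of $v$ belonging to one group satisfies

$$\tilde v'C_Q\tilde v\le\|\tilde v\|^2+(w'\tilde v)^2/(16\gamma).$$

Take square roots and add over the groups. The triangle inequality for the seminorm defined by $C_Q$ and the Cauchy–Schwarz inequality give (13). ∎

To prove (2b), take a maximizer of (8) for $\alpha=\frac12$, with all $u_i>0$ and with $D$ as in Lemma 2. Since $\lambda(\frac12)>0$,

$$\tfrac12W^2\le u'M_Qu\le\|Y'u\|^2\le W^2.$$

Apply (13) to each column of $DX$. The rows of $DX$ have lengths $u_i$, so Minkowski's inequality gives

$$(\operatorname{tr}C_QDXX'D)^{1/2}\le N^{1/2}+W/(4\sqrt\gamma). \tag{14}$$

On the other hand, $XX'\ge-M_Q$. With the Cauchy–Schwarz inequality this gives

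$$\operatorname{tr}C_QDXX'D\ \ge\ \sum_{i\ne j}\frac{u_iu_j}{w_iw_j}\,\frac{m_{ij}^2}{k_{ij}}\ \ge\ \frac{(u'M_Qu)^2}{\gamma W^2}\ \ge\ \frac{W^2}{4\gamma}. \tag{15}$$

From (14) and (15), $W^2\le16\gamma N$. Hence $\lambda(\frac12)\le\frac12W^2\le8\gamma N$, and (9) yields

$$T\le p\lambda_0\le8\gamma Np\exp(p).$$

Next take the splitting on $S$ given by the eigen-decomposition of $M$. For it, $\sum w_i^2=\operatorname{tr}XX'=T$. By (13), the largest eigenvalue of $C$ is at most $2N+T/(8\gamma)\le2Np\exp(p)$. Consequently,

$$\|I-C\|^2\le-\operatorname{tr}CM\le\operatorname{tr}CXX'\le16\gamma N^2p^2\exp(2p)=\tfrac{64}{169}\,p^4\{169\exp(2)\,\gamma\}^p.$$

Since $169\exp(2)<1250$, inequality (2b) follows from (6). This completes the proof of Theorem 1.

Lemma 3 uses only (5), the fact that $C$ is a proper correlation matrix, and the inertia of $M$. Taking $C=J$, and noting that the largest eigenvalue of $-M$ is at most $T$, gives a result of separate interest.

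**Corollary.** A symmetric matrix with zero diagonal, off-diagonal elements in $[1,\gamma]$, and $p$ negative eigenvalues has order at most $1+p\exp\{(\gamma-1)p\}$.

That restrictions on the elements of such matrices force many non-positive eigenvalues was shown by Charles, Farber, Johnson and Kennedy-Shaffer (2013), by means of Ramsey's theorem. Exponential bounds on the order are well known when the rank is restricted (Alon, 2009). The corollary restricts the eigenvalues of one sign only.

## Solutions of high rank

The examples for Theorem 2 are built by choosing $B$ first and then solving (4) for $R$.

**Lemma 5.** Let $p\ge2$, let $B\ge0$ be non-zero of order $n$, and let $Y$ be an $n\times p$ matrix with rows of unit length and $BY=0$. Suppose that

(i) every non-zero vector in the column space of $B$ has at least three non-zero elements,

(ii) $K$ is symmetric with zero diagonal, and its other elements are positive with spread less than $\gamma$,

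(iii) $F=K\circ B$ is positive definite on the null space of $Y'$.

Then there are $R$ and weights as described in Theorem 2 with $\operatorname{rank}G^*\ge n-\operatorname{rank}B$.

*Proof.* By (i), any two coordinates are linearly independent functionals on the null space of $B$. Since $p\ge2$, there are matrices $\tilde Y$ arbitrarily close to $Y$ with $B\tilde Y=0$ and pairwise linearly independent rows. Condition (iii) is equivalent to $F+\mu YY'>0$ for some $\mu$, so it persists for $\tilde Y$.

Let $P$ be the orthogonal projector on the null space of $B$, and put

$$G=\tilde Y\tilde Y'+t^2P,\qquad R_0=G-tF.$$

For small $t>0$, the matrix $R_0$ is negative definite on the null space of $\tilde Y'$, which contains the column space of $B$. Hence $R_0$ is indefinite and has at most $p$ positive eigenvalues.

Let $\Delta=(\operatorname{Diag}R_0)^{-1/2}$ and $R=\Delta R_0\Delta$. For $\tilde Y$ close to $Y$ and $t$ sufficiently small, the off-diagonal elements of $R$ lie in $(-1,1)$, and those of $\Delta^2K\Delta^2$ have spread less than $\gamma$. The matrices $\Delta G\Delta$, $t\Delta^{-1}B\Delta^{-1}$ and $\Delta^2K\Delta^2$ satisfy (4) in the roles of $G$, $B$ and $K$, the common scale of the weights being immaterial. So $G^*=\Delta G\Delta$, which has rank $n-\operatorname{rank}B$.

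If $R$ has fewer than $p$ positive eigenvalues, append uncorrelated variables. Each adds one to that number and one to the rank of $G^*$. ∎

To prove (3c), take $B=J$, with two groups of $m=p/2+1$ variables. Choose $\gamma_0$ with $1+2/p<\gamma_0<\gamma$. For $i\neq j$, let $k_{ij}=\gamma_0$ within groups and $k_{ij}=1$ between groups. Let the rows of $Y$ form two centered regular simplices in orthogonal subspaces of dimension $m-1$. The null space of $Y'$ is spanned by the two group indicators, and there $K$ has the positive eigenvalues $\gamma_0(m-1)\pm m$. Lemma 5 gives rank at least $2m-1=p+1$.

In proving (3a) and (3b) we may assume that the right-hand side exceeds $p$. Indeed, rank $p$ is attained with equal weights by the matrix of order $p+1$ whose correlations all equal a number slightly below $-1/p$. In both proofs we use

$$F=J+\delta I-(1+\delta)YY' \tag{16}$$

with small $\delta>0$. This matrix has zero diagonal and is positive definite on the null space of $Y'$.

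For (3a) we use the familiar random binary linear code. Let $n=2^k$ satisfy

$$\tfrac18\exp(\varepsilon^2p/2)<n\le\tfrac14\exp(\varepsilon^2p/2),$$

so that $n>2p$. Draw $a_1,\dots,a_p$ independently and uniformly from $\mathbb F_2^k$. For $\xi\in\mathbb F_2^k$, let row $\xi$ of $Y$ have elements $p^{-1/2}(-1)^{a_l'\xi}$.

The inner product of two different rows depends only on the difference of their indices, and is a mean of $p$ independent random signs. By Hoeffding's inequality, its modulus is at least $\varepsilon$ with probability at most $2\exp(-\varepsilon^2p/2)$. The probability that this happens for some difference is below $\frac12$, and so is the probability that some $a_l$ is zero. Hence there is a $Y$ with zero column sums and $|y_i'y_j|<\varepsilon$ for $i\ne j$.

Take $B=J$ and $K=F$. For small $\delta$ the off-diagonal elements of $K$ lie in $(1-\varepsilon,1+\varepsilon)$, so their spread is less than $\gamma$. Lemma 5 gives rank at least $n-1\ge n/2$, which proves (3a).

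For (3b) we use the point–hyperplane incidences of a finite affine space. As $\gamma>300$, the largest power $q$ of 4 with $64q<\gamma$ satisfies $q\ge4$ and $q\ge\gamma/256$. Put $\sigma=q^{(p-1)/2}$, which is an even integer.

Let $V=\mathbb F_q^{p-1}\times\mathbb F_q$. Define a symmetric matrix $\Pi$ on $V$ whose element for $(\xi,s)$ and $(\eta,t)$ is 1 if $\xi'\eta=s+t$, and 0 otherwise. Each row contains $\sigma^2$ ones. Two different rows share $\sigma^2/q$ ones if $\xi\ne\eta$, and none if $\xi=\eta$. Hence $L=\Pi-J/q$ satisfies

$$L^2=\sigma^2(I-P_0), \tag{17}$$

where $P_0$ is the orthogonal projector on the vectors that depend on $\xi$ only.

Divide the $\sigma^2$ values of $\xi$ into $2\sigma$ classes of equal size. This divides $V$ into $2\sigma$ *clusters* of size $q\sigma/2$. Let $P_1\le P_0$ be the orthogonal projector on the vectors that are constant on clusters. On two copies of $V$, define

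$$B=\left[\begin{array}{c|c}\sigma(I-P_1)&L\\ \hline L&\sigma(I-P_1)\end{array}\right]+(2/q-\delta)J.$$

By (17), $\pm L\le\sigma(I-P_0)\le\sigma(I-P_1)$, so $B\ge0$ for $\delta<2/q$. The null space of $B$ contains all cluster-wise constant vectors with sum zero. It also contains all vectors $(\sigma v,-Lv)$ with $P_0v=0$. Its dimension is therefore at least

$$q^{p-1}(q-1)\ge\tfrac34(\gamma/256)^p\ge(\gamma/300)^p.$$

To verify (i), consider a vector in the column space of $B$ with at most two non-zero elements. It is orthogonal to the null vectors of the first kind, so it has the same sum over each of the $4\sigma$ clusters. That sum must be zero, and the vector is confined to one cluster. Orthogonality to the null vectors of the second kind then shows that it depends on $\xi$ only. Since $q\ge4$, it is zero.

To define $Y$, consider the ball of radius $2^{-1/2}$ around the origin of $\mathbb R^{p-1}$. By comparison of volumes, a maximal subset with mutual distances at least $(8q)^{-1/2}$ has at least $(2\sqrt q)^{p-1}\ge2\sigma$ points. Extend $2\sigma$ of these to unit vectors by adding a positive last coordinate. The inner products of distinct vectors then lie in $[0,\,1-1/(16q)]$. Assign the vectors to the clusters of the first copy of $V$, and their negatives to those of the second copy. Let each row of $Y$ be the vector of its cluster. Then $BY=0$.

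Finally, put $k_{ij}=f_{ij}/b_{ij}$ for $i\ne j$, with $F$ from (16). There are three cases.

- Within a cluster, $f_{ij}=b_{ij}=-\delta$, so $k_{ij}=1$.
- Between clusters of the same copy, $b_{ij}=2/q-\delta$. As $\delta\to0$, $k_{ij}$ tends to a limit in $[1/32,\,q/2]$.
- Between the copies, $b_{ij}$ is $1/q-\delta$ or $1+1/q-\delta$. Here $k_{ij}$ tends to a limit in $[4/5,\,2q]$.

The limiting spread is at most $64q<\gamma$, so (ii) holds for small $\delta$. Lemma 5 now gives (3b), and Theorem 2 is proved.

## A numerical example

The rank can exceed $p$ in quite small problems. Let $R$ be the circulant matrix of order 5 with first row $(1,\ .26,\ {-.96},\ {-.96},\ .26)$. Its eigenvalues are $2.7140$ (twice), $-.0140$ (twice) and $-.4$, so $p=2$. Take $n_1=0$, give the positive correlations weight 1, and give the negative ones weight $1/\gamma$. The matrices $G^*$ and $B$ are symmetric circulants. Table 1 lists their distinct elements, from which (4) can be checked.

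TABLE 1

Solutions and multipliers for three values of $\gamma$

| $\gamma$ | $g^*_{12}$ | $g^*_{13}$ | $b_{11}$ | $b_{12}$ | $b_{13}$ | non-zero eigenvalues of $G^*$ (each twice) | rank |
|---|---|---|---|---|---|---|---|
| 1 | .3090 | −.8090 | .2140 | .0490 | .1510 | 2.5000 | 2 |
| 4 | .3000 | −.8000 | .0400 | .0400 | .0400 | 2.4798, .0202 | 4 |
| 9 | .2800 | −.7800 | .0200 | .0200 | .0200 | 2.4351, .0649 | 4 |

In the last two cases no matrix $A$ with $p$ columns can reproduce the solution.

## Discussion

For $n_1=0$, a factor $A$ with $p$ columns can represent the weighted solution whenever the spread of the weights is at most $1+2/p$. This threshold is exact for even $p$. For odd $p\ge3$, appending an uncorrelated variable to the example for (3c) shows that the threshold is at most $1+2/(p-1)$. Since Theorem 1 allows any positive diagonal, the weights may be divided by arbitrary positive products $v_iv_j$ before their spread is computed. Higham's result is the case in which this leaves equal weights.

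For larger spreads, $p$ still limits the rank, but only exponentially. These are worst-case statements about exact rank. The additional eigenvalues in the examples are small, so solutions of low rank may well be nearly optimal. When the exact optimum is wanted, condition (4) should be checked and columns added to $A$ if necessary.

Some questions remain open. The constants in (2b) and (3b) have not been optimized. For $\gamma$ close to 1, the exponential growth rate in $p$ has only been placed between $\varepsilon^2/2$ and $2(\gamma-1)$. Zero weights and singular $R_{11}$ have not been treated.
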